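\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\bullet}
\DeclareMathOperator*{\esssup}{ess\,sup}
\title{The auxiliary variational problem of full replica symmetry breaking: exact solvability condition and rate of the discrete approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The full replica symmetry breaking (RSB) functional of the Ising spin glass on random regular graphs is built from an auxiliary control problem. Concetti solved it, through a backward stochastic differential equation, for bounded claims on Wiener space. We determine exactly when the problem is well posed. The claim is only assumed integrable, the filtration is arbitrary, and the Parisi order parameter may be random and non-monotone. The backward equation has a solution if and only if the value of the control problem is finite. In that case exactly one solution defines a change of probability measure. It is the value process, and an explicit iteration converges to it geometrically. No exponential moment is needed. We also prove a second-order estimate in the order parameter, and deduce that the $K$-step RSB bounds approach the full-RSB value at rate $O(K^{-2})$.
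\end{abstract}

\section{Introduction}

Parisi's replica symmetry breaking (RSB) scheme \cite{Par} was adapted to sparse graphs by M\'ezard and Parisi \cite{MP}. With any finite number of steps it gives a rigorous bound on the free energy \cite{FL,PT,LO}. For a class of Poisson diluted models, the infimum of these bounds has recently been shown to be exact \cite{OAI,Pan}.

For random regular graphs, Concetti \cite{C17} wrote the scheme directly with a continuum of steps, following the stochastic control representation of Auffinger and Chen \cite{AC}. His functional is defined through an auxiliary variational problem. The data of this problem are a random variable $\Psi$, the claim, and a Parisi order parameter (POP) $x$. The main theorem of \cite{C19}, revised in \cite{C25}, states that the problem is solved by the unique solution of a quadratic backward stochastic differential equation (BSDE). There $\Psi$ is bounded, the filtration is Brownian, and $x$ is deterministic and nondecreasing.

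The general theory of quadratic BSDEs goes further. Bounded claims are covered by Kobylanski \cite{Kob}. Briand and Hu obtained existence under an exponential moment \cite{BH06} and, for convex generators, uniqueness under all exponential moments \cite{BH08}. Delbaen, Hu and Richou reduced the latter assumption \cite{DHR11}, down to the critical exponential moment for strongly convex generators \cite{DHR15}. Other filtrations are treated in \cite{BEK,EMN}, and the closely related problem with a discounted entropy penalty in \cite{Ski,BMS,JMN}, again under exponential moments. On Wiener space, the minimal supersolutions of \cite{DHK} need no such moment. They have a dual representation, and they solve the equation when the dual supremum is attained \cite{DKRT}.

We replace these sufficient conditions, for the RSB equation, by a necessary and sufficient one.
\begin{itemize}
\item Theorem \ref{main} holds in every filtration, for integrable claims and predictable POPs. A solution exists if and only if the value is finite. Exactly one solution then has a true martingale as its exponential, and this solution is the value process, whether or not the supremum is attained. Its uniqueness class contains the exponential classes used before (Proposition \ref{classD}). If $x$ is nondecreasing and $x(0+)=0$, every integrable law is the law of a solvable claim (Proposition \ref{laws}).
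\item Theorem \ref{iter} constructs the solution by a monotone iteration with a pathwise geometric error bound.
\item Theorem \ref{rate} shows that the $K$-step bounds are within $O(K^{-2})$ of the full-RSB value. The Lipschitz estimates of \cite{C19,C25} give $O(K^{-1})$.
\end{itemize}

Several ideas come from earlier work. On Wiener space, the localization of \cite{BH06} produces some solution below a given supersolution, but does not show that its exponential is a martingale. Our uniqueness proof exponentiates the difference of two solutions under a tilted measure, as in \cite{DHR15}, and Proposition \ref{classD} is modelled on Proposition 3.1 of that paper. Inequality \eqref{gap} is of the Pythagorean type introduced by Csisz\'ar \cite{Csi}. The iteration is akin to the multiplicative updates used for entropy-regularized Markov decision problems \cite{Cen}.

Section \ref{s2} recalls the full-RSB functional, and Section \ref{s3} states the general problem and the main theorems. Section \ref{s4} proves uniqueness and the maximum condition, and Section \ref{s5} proves existence. Section \ref{s6} concerns the rate of the discrete approximation.

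\section{The full-RSB formula}\label{s2}

Let $\omega=(\omega_1,\dots,\omega_n)$ be a Brownian motion on $[0,1]$ with a standard Gaussian starting point, and let $(\F_q)$ be its augmented filtration. We call this setting Wiener space. Let $\chi$ be the set of left-continuous nondecreasing functions $x:(0,1]\to(0,1]$. For a bounded $\F_1$-measurable $\Psi$ and $x\in\chi$, the RSB expectation of \cite{C19} is
\begin{equation}\label{old}
\Sigma(\Psi,x)=\sup_r\,\E\Big[\mathcal E(xr)_1\Big(\Psi-\frac12\int_0^1x|r|^2dq\Big)\Big],
\end{equation}
where $\mathcal E(xr)_q=\exp(\int_0^qxr\cdot d\omega-\frac12\int_0^qx^2|r|^2ds)$ and $r$ ranges over adapted processes for which $\log\mathcal E(xr)$ is bounded. The associated BSDE is
\begin{equation}\label{bsde}
\phi_q=\Psi-\int_q^1r\cdot d\omega+\frac12\int_q^1x|r|^2ds .
\end{equation}

Let $\chi^\circ$ be the set of step functions $y=\sum_{j=1}^Ly_j\one_{(q_{j-1},q_j]}$ with $0=q_0<\dots<q_L=1$ and $0\le y_1\le\dots\le y_L\le1$. The value $0$ is allowed. The discrete-RSB recursion is
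\begin{equation}\label{rec}
\phi^y_1=\Psi,\qquad \phi^y_q=\frac1{y_j}\log\E\big[e^{y_j\phi^y_{q_j}}\,\big|\,\F_q\big]\quad(q_{j-1}\le q<q_j),\qquad \Sigma^\circ(\Psi,y)=\E\phi^y_0,
\end{equation}
where a step with $y_j=0$ is a conditional expectation. It makes sense in any filtration and for any integrable $\Psi$, with values in $(-\infty,\infty]$. By Jensen's inequality it is nondecreasing in $y$, as well as in $\Psi$.

For the spin glass of degree $k$ at inverse temperature $\beta$, take $n=2k$. A cavity magnetization is a measurable map $m:C([0,1])\to[-1,1]$. Put $m_i=m(\omega_i)$ and $\vartheta=\tanh\beta$, and let $J_1,\dots,J_{2k}$ be independent uniform signs. The edge and vertex claims are
\[
\Psi^{(e)}=\sum_{i=1}^k\log(1+J_i\vartheta m_im_{i+k}),\qquad
\Psi^{(v)}=\sum_{i=0}^1\log\sum_{\sigma=\pm1}\prod_{j=1}^k(1+J_{j+ki}\vartheta\sigma m_{j+ki}).
\]
Up to normalization and an additive constant, the full-RSB functional and its optimal value are
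\begin{equation}\label{P}
\cP(m,x)=\E_J\big[\Sigma(\Psi^{(v)},x)-\Sigma(\Psi^{(e)},x)\big],\qquad \cP_\infty=\inf_{m,\;x\in\chi}\cP(m,x).
\end{equation}
For $y\in\chi^\circ$ we define $\cP(m,y)$ with $\Sigma^\circ$ in place of $\Sigma$. These are the finite-step M\'ezard--Parisi functionals.

\section{General formulation of the problem}\label{s3}

Let $(\Omega,\F_1,(\F_q)_{q\in[0,1]},P)$ be any filtered probability space satisfying the usual conditions. The $\sigma$-algebra $\F_0$ need not be trivial. Semimartingales are real and c\`adl\`ag, and localizing sequences are almost surely eventually equal to $1$. We write $(\theta\bu X)_q=\int_{(0,q]}\theta\,dX$, and $H(Q|Q')=\E_Q\log(dQ/dQ')$ for the relative entropy. Standard facts of stochastic calculus can be found in \cite{Pro}.

\begin{definition}
A \emph{claim} is a random variable $\Psi\in L^1(P)$. A \emph{POP} is a predictable process $x\le1$ such that the constants
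\begin{equation}\label{aq}
a_q=\inf\{x(s,\omega):\ q<s\le1,\ \omega\in\Omega\}
\end{equation}
are positive for every $q\in(0,1)$. We allow $a_0=0$.
\end{definition}

Every $x\in\chi$ is a POP. Any other finite upper bound $b$ reduces to $1$ by the scaling $(\Psi,x)\to(b\Psi,x/b)$.

Let $Q\sim P$ agree with $P$ on $\F_0$, let $Z$ be its density process, and suppose $H(Q|P)<\infty$. Since $1/Z$ is a $Q$-martingale, $\sup_q(-\log Z_q)$ has an exponential tail under $Q$. Also $Z^*=\sup_qZ_q\in L^1(P)$ by Doob's $L\log L$ inequality, and $Z_1\log Z^*\le Z_1\log Z_1+Z^*$. Thus $\log Z$ is a $Q$-submartingale with $\sup_q|\log Z_q|\in L^1(Q)$. We write its Doob--Meyer decomposition under $Q$, and the associated cost, as
\[
\log Z=M^Q+A^Q,\qquad \sup_q|M^Q_q|\in L^1(Q),\qquad C^Q_q=\int_{(0,q]}\frac{dA^Q}{x}.
\]

\begin{definition}
Such a measure $Q$ is a \emph{control} if $\E_Q[\Psi^-+C^Q_1]<\infty$. We set
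\[
\Gamma_q(Q)=\E_Q[\Psi-C_1^Q+C_q^Q\,|\,\F_q],\qquad \Gamma(Q)=\E_Q[\Psi-C^Q_1],\qquad \Sigma(\Psi,x)=\sup_Q\Gamma(Q).
\]
\end{definition}

Since $P$ is a control, $\Sigma(\Psi,x)\in[\E\Psi,\infty]$. On Wiener space $Z=\mathcal E(xr)$ for some $r$, and $C^Q_q=\frac12\int_0^qx|r|^2ds$. So $\Gamma$ is the functional in \eqref{old}.

Equation \eqref{bsde} says that $\mathcal E(xr)=e^{x\bu\phi}$. This suggests the following definition, which does not mention the Brownian motion.

\begin{definition}
A \emph{supersolution} for $(\Psi,x)$ is a semimartingale $\psi$ such that $\psi_0\in L^1(P)$, $\psi_1\ge\Psi$, and $e^{x\bu\psi}$ is a supermartingale. It is a \emph{solution} if $\psi_1=\Psi$ and $e^{x\bu\psi}$ is a local martingale. A solution $\phi$ is \emph{regular} if $e^{x\bu\phi}$ is a martingale. Its \emph{tilted measure} is then $Q^*=e^{(x\bu\phi)_1}P$.
\end{definition}

On Wiener space local martingales are continuous. By martingale representation and It\^o's formula, the solutions are then exactly the solutions of \eqref{bsde} with $\phi_0\in L^1$.

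\begin{theorem}\label{main}
Let $\Psi$ be a claim and $x$ a POP. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Sigma(\Psi,x)<\infty$;
\item[(b)] there is a supersolution;
\item[(c)] there is a solution;
\item[(d)] there is a regular solution.
\end{enumerate}
When they hold:
\begin{enumerate}
\item[(i)] The regular solution $\phi$ is unique, and it is the smallest supersolution.
\item[(ii)] $\phi_q=\esssup_Q\Gamma_q(Q)$ for every $q$, and $\E\phi_0=\Sigma(\Psi,x)$.
\item[(iii)] Every control satisfies
\begin{equation}\label{gap}
H(Q|Q^*)\le\Sigma(\Psi,x)-\Gamma(Q).
\end{equation}
Hence every maximizing sequence converges to $Q^*$ in total variation. The supremum is attained if and only if $\Psi^+\in L^1(Q^*)$, and then only at $Q^*$.
\end{enumerate}
For $x\in\chi$, condition (a) can be read from the discrete recursion: finite or not,
\begin{equation}\label{crit}
\Sigma(\Psi,x)=\sup\{\Sigma^\circ(\Psi,y):\ y\in\chi^\circ,\ y\le x\}.
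\end{equation}
\end{theorem}

A supersolution remains one when its value at time $1$ is lowered to $\Psi$. So any supersolution can start the following iteration.

\begin{theorem}\label{iter}
Let $\psi$ be a supersolution with $\psi_1=\Psi$, and define
\[
(T\psi)_q=\psi_q+\log\E\Big[\exp\Big(\int_{(q,1]}x\,d\psi\Big)\Big|\,\F_q\Big].
\]
Then the processes $T^k\psi$ form a nonincreasing sequence of supersolutions, the regular solution $\phi$ exists, and for all $q\in[0,1)$ and $k\ge0$,
\begin{equation}\label{geo}
0\le(T^k\psi)_q-\phi_q\le(1-a_q)^k(\psi_q-\phi_q)\qquad\text{a.s.}
\end{equation}
\end{theorem}

For constant $x$ one has $T\psi=(1-x)\psi+x\phi$, so the factor in \eqref{geo} cannot be improved.

Theorem \ref{main} contains the theorem of \cite{C19}. If $|\Psi|\le c$, the constant $c$ is a supersolution, and $|\phi|\le c$ by (i) and (ii). For $x\in\chi$, integration by parts gives $|x\bu\phi|\le2c$. So $Q^*$ is one of the controls allowed in \eqref{old}, and the two definitions of $\Sigma$ agree.

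All definitions and results apply equally to a time interval $[q_0,1]$, with initial $\sigma$-algebra $\F_{q_0}$. An order parameter that vanishes up to time $q_0$, as allowed in \cite{C25}, is handled by solving on $[q_0,1]$ and setting $\phi_q=\E[\phi_{q_0}|\F_q]$ for $q<q_0$.

\section{The backward equation}\label{s4}

We first collect some properties of exponential supermartingales. We then derive uniqueness and the maximum condition from them.

\subsection{Properties of exponential supermartingales}

Fix $Q\sim P$. Among semimartingales $X$ with $X_0=0$, let $\cS(Q)$ consist of those for which $e^X$ is a $Q$-supermartingale. Let $\cL(Q)$ consist of those of the form $N-B$, with $N$ a $Q$-local martingale and $B$ adapted and nondecreasing, both starting at $0$. The class $\cL(Q)$ contains the supermartingales starting at $0$. It is stable under sums and under integration of nonnegative locally bounded predictable processes. We use three standard facts.
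\begin{enumerate}
\item[(F1)] If $X\in\cL(Q)$ and $X\ge U-\xi$, with $U$ a $Q$-martingale and $\xi\in L^1(Q)$, then $X$ is a $Q$-supermartingale. Indeed, by conditioning we may take $\xi=0$. Then $N-U\ge B\ge0$, so $N-U$ is a supermartingale and $B_1$ is integrable.
\item[(F2)] If $X\in\cS(Q)$, then $Q(\sup X>\lambda)\le e^{-\lambda}$, so $\sup X\in L^1(Q)$.
\item[(F3)] If $Q$ has density process $Z$ with $Z_0=1$, then $X\in\cS(P)$ if and only if $X-\log Z\in\cS(Q)$.
\end{enumerate}

\begin{lemma}\label{convex}
We have $\cS(Q)\subset\cL(Q)$. If $X,X'\in\cS(Q)$ and $\theta$ is predictable with values in $[0,1]$, then $\theta\bu X+(1-\theta)\bu X'\in\cS(Q)$. In particular $\theta\bu X\in\cS(Q)$.
\end{lemma}

\begin{proof}
By It\^o's formula $e^X=1+e^{X_-}\bu\Lambda(X)$, where
\[
\Lambda(X)=X+\tfrac12[X]^c+\textstyle\sum(e^{\Delta X}-1-\Delta X).
\]
The processes $e^{\pm X_-}$ are locally bounded. Using (F1), it follows that $X\in\cS(Q)$ if and only if $\Lambda(X)\in\cL(Q)$. Since $\Lambda(X)-X$ is nondecreasing, the first assertion follows.

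Let $X''=\theta\bu X+(1-\theta)\bu X'$. The process $\theta\bu\Lambda(X)+(1-\theta)\bu\Lambda(X')-\Lambda(X'')$ equals
\[
\tfrac12\theta(1-\theta)\bu[X-X']^c+\textstyle\sum\big(\theta e^{\Delta X}+(1-\theta)e^{\Delta X'}-e^{\Delta X''}\big).
\]
This is nondecreasing by convexity of the exponential. Hence $\Lambda(X'')\in\cL(Q)$.
\end{proof}

The next lemma takes the place of the usual a priori estimates. Its assumptions on the size of $Y$ concern only the endpoints.

\begin{lemma}\label{key}
Let $x$ be a POP and $Y$ a semimartingale with $Y_0^+,Y_1^-\in L^1(Q)$. Let $M$ be a $Q$-martingale with $M_0=0$ and $\sup|M|\in L^1(Q)$. Suppose that $G=x\bu Y-M\in\cS(Q)$. Then $Y$ is a $Q$-supermartingale, $G_1\in L^1(Q)$, and
\[
\E_Q[-G_1]\le\E_Q[Y_0-Y_1].
\]
\end{lemma}

\begin{proof}
Let $0<q<s\le1$ and $I=\int_{(q,s]}x^{-1}dM$. The integrand is bounded, so by Davis' inequality $I$ is integrable and $\E_Q[I|\F_q]=0$. Lemma \ref{convex} with $\theta=(a_q/x)\one_{(q,s]}$ gives
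\[
\E_Q\big[e^{a_q(Y_s-I)}\big|\F_q\big]\le e^{a_qY_q}.
\]
If $Y_s^-\in L^1(Q)$, Jensen's inequality yields $\E_Q[Y_s|\F_q]\le Y_q$. The case $s=1$ shows that $Y_q^-\in L^1(Q)$ for every $q>0$. So the inequality holds for all $0<q<s$.

Replace $Y_s$ by $Y_s\wedge n$, let $q\downarrow0$ using reverse martingale convergence, and then let $n\to\infty$. This gives $\E_Q[Y_s|\F_0]\le Y_0$. Hence $Y_0$ and all $Y_s$ are integrable, and $Y$ is a supermartingale.

Consequently $Y-Y_0-G=(1-x)\bu Y+M$ belongs to $\cL(Q)$. At time $q$ it is at least $\E_Q[Y_1|\F_q]-Y_0-\sup G$. By (F2) and (F1) it is a supermartingale, which proves the remaining assertions.
\end{proof}

Take $Q=P$ and $M=0$. We find that every supersolution $\psi$ is a $P$-supermartingale, with
\begin{equation}\label{apriori}
\psi_q\ge\E[\Psi|\F_q],\qquad \E[-(x\bu\psi)_1]\le\E[\psi_0-\Psi].
\end{equation}

\begin{lemma}\label{zero}
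Let $X$ be a semimartingale with $X_0=0$ and $\E[e^{X_1-X_q}|\F_q]=1$ for every $q>0$. Then $e^X$ is a martingale.
\end{lemma}

\begin{proof}
Fatou's lemma as $q\downarrow0$ gives $\E e^{X_1}\le1$. Thus $e^{X_q}=\E[e^{X_1}|\F_q]$ for $q>0$, and also for $q=0$ by right-continuity.
\end{proof}

\subsection{Comparison and uniqueness}

\begin{proposition}\label{comp}
Let $\phi$ be a regular solution for $(\Psi,x)$, with tilted measure $Q^*$, and let $\psi$ be a supersolution. Then $\psi-\phi$ is a nonnegative $Q^*$-supermartingale. In particular the regular solution is unique. If $\psi$ is the regular solution for a claim $\Psi'\ge\Psi$, with tilted measure $Q'$, then $H(Q^*|Q')\le\E[\psi_0-\phi_0]$.
\end{proposition}

\begin{proof}
By (F3), $G=x\bu(\psi-\phi)\in\cS(Q^*)$. Apply Lemma \ref{key} with $Y=\psi-\phi$ and $M=0$, noting that $Y_1\ge0$ and $Q^*=P$ on $\F_0$. In the last case $-G_1=\log(dQ^*/dQ')$.
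\end{proof}

Regularity cannot be omitted. On Wiener space, let $N\ge0$ be a local martingale with $N_0=1$ and $N_1=0$. Then both $0$ and $\log(1+N)$ are solutions for $\Psi=0$, $x=1$. On the other hand, all solutions in the bounded and exponential uniqueness classes are regular.

\begin{proposition}\label{classD}
Let $\phi$ be a solution such that the variables $e^{\phi_\tau}$, with $\tau$ a stopping time, are uniformly integrable. Then $\phi$ is regular.
\end{proposition}

\begin{proof}
Each $\phi_q$ is integrable. By Lemma \ref{zero} it suffices to work on $[q,1]$ with $q>0$, so we may assume $a_0>0$. Let $(\tau_n)$ localize $D=e^{x\bu\phi}$. Put $Q_n=D_{\tau_n}P$, $U_n=e^{\phi_{\tau_n}}$ and $b=\sup_\tau\E e^{\phi_\tau}$. Since $-\log D^{\tau_n}\in\cS(Q_n)$,
\[
R:=\frac{1-x}{x}\bu(-\log D^{\tau_n})=\phi_0-(\phi-\log D)^{\tau_n}\in\cL(Q_n).
\]
For each stopping time $\sigma\le\tau_n$ we have $\E_{Q_n}[e^{\phi_\sigma}/D_\sigma]\le b$. Taking first passage times shows that $\sup_{q\le\tau_n}(\phi_q-\log D_q)$ has an exponential upper tail under $Q_n$. By (F1), $\E_{Q_n}R_1\le0$, that is,
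\[
\E[D_{\tau_n}\log(D_{\tau_n}/U_n)]\le-\E\phi_0 .
\]
Since $d\log^-(d/u)\le u$ for $d,u>0$, we get $\E[D_{\tau_n}\log^+(D_{\tau_n}/U_n)]\le b-\E\phi_0$. For every event $B$ and $\lambda>1$, therefore,
\[
\E[D_{\tau_n}\one_B]\le\lambda\,\E[U_n\one_B]+(b-\E\phi_0)/\log\lambda .
\]
So $(D_{\tau_n})$ is uniformly integrable, and $\E D_1=1$.
\end{proof}

If $\E e^\Psi<\infty$, then $\log\E[e^\Psi|\F_q]$ is a supersolution by Lemma \ref{convex}. Theorem \ref{main} and Proposition \ref{classD} thus include existence and uniqueness at the critical exponential moment, in every filtration.

\subsection{Global maximum condition}

\begin{proposition}\label{verif}
Let $Q$ be a control.
\begin{enumerate}
\item[(1)] If $\psi$ is a supersolution, then $\Psi\in L^1(Q)$ and $\Gamma_q(Q)\le\psi_q$ for all $q$.
\item[(2)] If $\phi$ is a regular solution, then $H(Q|Q^*)\le\E\phi_0-\Gamma(Q)$.
\item[(3)] If moreover $\Psi^+\in L^1(Q^*)$, then $Q^*$ is a control and $\Gamma_q(Q^*)=\phi_q$ for all $q$.
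\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y=\psi-C^Q$. Then $Y_1^-\le\Psi^-+C_1^Q\in L^1(Q)$, and by (F3),
\[
G=x\bu Y-M^Q=x\bu\psi-\log Z\in\cS(Q).
\]
By Lemma \ref{key}, $Y$ is a $Q$-supermartingale, which gives (1). For $\psi=\phi$ we have $-G_1=\log(dQ/dQ^*)$, and the same lemma gives (2).

For (3), apply Lemma \ref{key} under $Q^*$ with $Y=-\phi$ and $M=0$. It shows that $\phi$ is a $Q^*$-submartingale, so that $\Psi\in L^1(Q^*)$, and that $H(Q^*|P)<\infty$. Write $\phi=\phi_0+N+B$, with $N$ a $Q^*$-local martingale and $B$ predictable and nondecreasing. Uniqueness of the canonical decomposition of $x\bu\phi$ gives $A^{Q^*}=x\bu B$, hence $C^{Q^*}=B$.

Now $-N_q\ge\phi_0-\E_{Q^*}[\Psi|\F_q]$, so $N$ is a submartingale by (F1). Therefore $B_1$ is integrable, $Q^*$ is a control, and $\Gamma_q(Q^*)\ge\phi_q$. The reverse inequality is (1).
\end{proof}

\section{Solution of the backward equation}\label{s5}

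We construct the regular solution first below a given supersolution, and then under the sole assumption that the value is finite. In both steps, entropy bounds on the tilted measures allow us to pass to the limit.

\subsection{Two limit lemmas}

For a semimartingale $X$, let
\[
\|X\|_Q=\sup_h\E_Q\Big[1\wedge\Big(|X_0|+\sup_q|(h\bu X)_q|\Big)\Big],
\]
the supremum being over predictable $h$ with $|h|\le1$. \'Emery's theorem \cite{Eme} states that the semimartingales are complete for the distance $\|X-X'\|_Q$. Burkholder's inequality \cite{Bur,Bic} states that $\lambda Q(\sup|h\bu N|>\lambda)\le C\,\E_Q|N_1|$ for every $Q$-martingale $N$, with $C$ universal. By the Doob--Meyer decomposition and localization, a nonnegative $Q$-supermartingale $S$ then satisfies $\lambda Q(\sup|h\bu S|>\lambda)\le C'\,\E_QS_0$. Taking $\lambda=(\E_QS_0)^{1/2}$ gives
\begin{equation}\label{burk}
\|S\|_Q\le C''(\E_QS_0)^{1/2}.
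\end{equation}

\begin{lemma}\label{closure}
Let $\psi^k$ be semimartingales with $x\bu\psi^k\in\cS(P)$. Put $D^k=e^{x\bu\psi^k}$, $z_k=\E[D_1^k|\F_0]$ and $Q^k=(D^k_1/z_k)P$. Assume that:
\begin{enumerate}
\item[(1)] $z_k\to1$ in probability, and $\sup_kH(P|Q^k)<\infty$;
\item[(2)] for each $k$, one of the processes $\pm(\psi^{k+1}-\psi^k)$ is a nonnegative $Q^k$-supermartingale;
\item[(3)] $\E|\psi^{k+1}_0-\psi^k_0|+H(Q^k|Q^{k+1})=O(\gamma^k)$ for some $\gamma\in(0,1)$.
\end{enumerate}
Then there is a semimartingale $\phi$ such that $\psi^k_q\to\phi_q$ in probability for every $q$, and $e^{x\bu\phi}$ is a martingale.
\end{lemma}

\begin{proof}
By Pinsker's inequality, $Q^k$ converges in total variation, with error $O(\gamma^{k/2})$, to a probability measure $Q=\zeta P$. Fatou's lemma gives $\E[\zeta-1-\log\zeta]\le\sup_kH(P|Q^k)$. Hence $\zeta>0$ and $Q\sim P$. Since $Q^k=P$ on $\F_0$, inequality \eqref{burk} gives
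\[
\|\psi^{k+1}-\psi^k\|_Q\le\|\psi^{k+1}-\psi^k\|_{Q^k}+\|Q-Q^k\|_{\rm TV}=O(\gamma^{k/2}).
\]
So $\psi^k$ converges for $\|\cdot\|_Q$ to a semimartingale $\phi$. In particular $D^k_q\to D_q:=e^{(x\bu\phi)_q}$ in probability. By Fatou's lemma $D$ is a $P$-supermartingale. Finally $D_1=\lim_kD_1^k/z_k=\zeta$ has mean $1$, so $D$ is a martingale.
\end{proof}

\begin{lemma}\label{extend}
Suppose that for each $q\in(0,1)$ there is a regular solution $\phi^{(q)}$ on $[q,1]$, and that $\E\phi^{(q)}_q\le b<\infty$ for all such $q$. Then these solutions are restrictions of one regular solution $\phi$ on $[0,1]$, and $\E\phi_0\le b$.
\end{lemma}

\begin{proof}
By Proposition \ref{comp} they are consistent. They define a $P$-supermartingale $\phi$ on $(0,1]$ whose expectations are bounded by $b$. By reverse supermartingale convergence, $\phi_0=\lim_{q\downarrow0}\phi_q$ exists almost surely and in $L^1$. Then $\phi$ is a supermartingale on $[0,1]$, and so a semimartingale. Lemma \ref{zero}, applied to $x\bu\phi$, completes the proof.
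\end{proof}

\subsection{The iterative solution}

\begin{proof}[Proof of Theorem \ref{iter}]
\emph{Step 1: $T$ preserves supersolutions.} Put
\[
D=e^{x\bu\psi},\qquad N_q=\E[D_1|\F_q],\qquad Z=N/N_0,\qquad \varepsilon=\log(D/N).
\]
Then $\varepsilon\ge0$, $\varepsilon_1=0$ and $T\psi=\psi-\varepsilon$. By Lemma \ref{convex},
\[
x\bu T\psi=(1-x)\bu\log D+x\bu\log Z\in\cS(P).
\]
Since $(T\psi)_0\le\psi_0$ and $(T\psi)_1=\Psi$, Lemma \ref{key} shows that $(T\psi)_0\in L^1$. So $T\psi$ is a supersolution and $\varepsilon_0\in L^1$.

\emph{Step 2: the defect $\varepsilon$ contracts.} Let $Q=Z_1P$. By (F3), $\varepsilon-\varepsilon_0=\log D-\log Z\in\cS(Q)$. Lemma \ref{key}, with the constant POP $1$, shows that $\varepsilon$ is a $Q$-supermartingale. For predictable $\theta$ with values in $[0,1]$,
\[
\theta\bu\varepsilon\ge-\varepsilon_0-\sup_q\big((1-\theta)\bu\varepsilon\big)_q .
\]
The right side is $Q$-integrable by Lemma \ref{convex} and (F2). So $\theta\bu\varepsilon$ is a $Q$-supermartingale by (F1). The choice $\theta=(x-a_q)\one_{(q,1]}$ gives
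\begin{equation}\label{drift}
\E_Q\Big[\int_{(q,1]}x\,d\varepsilon\,\Big|\,\F_q\Big]\le-a_q\varepsilon_q .
\end{equation}
Let $\varepsilon'$ and $Q'$ be built from $T\psi$ as $\varepsilon$ and $Q$ were built from $\psi$. By Bayes' rule, Jensen's inequality and \eqref{drift},
\[
e^{-\varepsilon'_q}=e^{-\varepsilon_q}\,\E_Q\Big[\exp\Big(-\int_{(q,1]}x\,d\varepsilon\Big)\Big|\,\F_q\Big]\ge e^{-(1-a_q)\varepsilon_q}.
\]
Thus
\begin{equation}\label{contract}
\varepsilon'_q\le(1-a_q)\varepsilon_q .
\end{equation}
Moreover $\log(dQ/dQ')=(x\bu\varepsilon)_1+\varepsilon_0-\varepsilon_0'$ and $\log(dP/dQ)=-(x\bu\psi)_1-\varepsilon_0$. By \eqref{drift} and \eqref{apriori},
\begin{equation}\label{ent}
H(Q|Q')\le\E\varepsilon_0,\qquad H(P|Q)\le\E[\psi_0-\Psi].
\end{equation}

\emph{Step 3: the limit.} Put $\psi^k=T^k\psi$ and $\varepsilon^k=\psi^k-\psi^{k+1}$. Suppose first that $a_0>0$. By \eqref{contract}, $\E\varepsilon_0^k\le(1-a_0)^k\E\varepsilon^0_0$. Step 2 and \eqref{ent} then verify the hypotheses of Lemma \ref{closure}, with $z_k=e^{-\varepsilon^k_0}$. The limit $\phi$ satisfies $\phi_1=\Psi$ and $\E[\Psi|\F_0]\le\phi_0\le\psi_0$, so it is a regular solution. By \eqref{contract},
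\[
\psi^k_q-\phi_q=\sum_{j\ge0}\varepsilon^{j+k}_q\le(1-a_q)^k\sum_{j\ge0}\varepsilon^j_q=(1-a_q)^k(\psi_q-\phi_q).
\]

If $a_0=0$, apply this argument on each $[q,1]$ with $q>0$; the map $T$ commutes with restriction. The resulting solutions satisfy $\E\phi_q\le\E\psi_q\le\E\psi_0$. Lemma \ref{extend} gives the regular solution on $[0,1]$, and \eqref{geo} holds for $q>0$. At $q=0$ it reads $\phi_0\le\psi^k_0\le\psi_0$, which follows from Proposition \ref{comp} and Step 1.
\end{proof}

\subsection{Extension to all claims of finite value}

\begin{proof}[Proof of Theorem \ref{main}, except \eqref{crit}]
The implications (d)$\Rightarrow$(c)$\Rightarrow$(b) are immediate, and (b)$\Rightarrow$(a) is Proposition \ref{verif}(1).

Assume (a). For $n\ge1$ the constant $n$ is a supersolution for $\Psi\wedge n$. By Theorem \ref{iter} this claim has a regular solution $\phi^n$, with tilted measure $Q^n$. By Proposition \ref{verif}(3), $Q^n$ is a control for $\Psi\wedge n$, hence also for $\Psi$. With $\Gamma$ computed for $\Psi$, the same proposition gives
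\begin{equation}\label{lower}
\phi^n_q\le\Gamma_q(Q^n),\qquad \E\phi_0^n\le\Sigma(\Psi,x).
\end{equation}
By \eqref{apriori}, $H(P|Q^n)\le\Sigma(\Psi,x)+\E\Psi^-$.

For $n<l$, Proposition \ref{comp} shows that $\phi^l-\phi^n$ is a nonnegative $Q^n$-supermartingale and that $H(Q^n|Q^l)\le\E[\phi^l_0-\phi^n_0]$. The numbers $\E\phi^n_0$ increase to a finite limit. Choose a subsequence along which their successive differences are at most $2^{-k}$. Lemma \ref{closure} applies to it, with $z_k=1$. The limit $\phi$ has $\phi_1=\Psi$, and $\phi_0\in L^1$ by monotone convergence. This proves (d).

Assertion (i) is Proposition \ref{comp}. Assertion (ii) follows from \eqref{lower} and Proposition \ref{verif}(1). Inequality \eqref{gap} is now Proposition \ref{verif}(2), and Pinsker's inequality gives the convergence of maximizing sequences. If a maximizer exists, it equals $Q^*$ by \eqref{gap}, and $\Psi\in L^1(Q^*)$ by Proposition \ref{verif}(1). The converse is Proposition \ref{verif}(3).
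\end{proof}

\subsection{The discrete-RSB criterion}

\begin{proof}[Proof of \eqref{crit}]
Let $b$ denote the right side. Suppose $\Sigma(\Psi,x)<\infty$, let $\phi$ be the regular solution, and let $y\in\chi^\circ$ with $y\le x$. Lemma \ref{convex} with $\theta=(y_j/x)\one_{(q_{j-1},q_j]}$ gives
\[
\E\big[e^{y_j\phi_{q_j}}\big|\F_{q_{j-1}}\big]\le e^{y_j\phi_{q_{j-1}}}.
\]
For steps with $y_j=0$ we use instead that $\phi$ is a supermartingale. Backward induction gives $\phi^y_0\le\phi_0$. Hence $b\le\Sigma(\Psi,x)$.

Conversely, suppose $b<\infty$ and fix $q\in(0,1)$. Consider $y\in\chi^\circ$ with $y=0$ on $(0,q]$ and $x(q)\le y\le x$ on $(q,1]$. Then $\E\phi^y_q=\Sigma^\circ(\Psi,y)\le b$. By forward induction, all the later $\phi^y_{q_j}$ are finite. On each step after $q$, the process $\exp(y_j(\phi^y_s-\phi^y_{q_{j-1}}))$ is a positive martingale starting at $1$. So $\phi^y$ is the regular solution for $(\Psi,y)$ on $[q,1]$, and the value of that problem is at most $b$.

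By left-continuity, a sequence of such $y$ increases to $x$ on $(q,1]$. The controls on $[q,1]$ are the same for all these POPs, and their expected costs converge by dominated convergence. Thus the value for $(\Psi,x)$ on $[q,1]$ is at most $b$. By the part of Theorem \ref{main} already proved, there is a regular solution on $[q,1]$ with $\E\phi_q\le b$. Lemma \ref{extend} now gives $\Sigma(\Psi,x)\le b$.
\end{proof}

\subsection{On the hypotheses}

No condition on the law of the claim, beyond integrability, is necessary for solvability.

\begin{proposition}\label{laws}
On Wiener space, let $x\in\chi$ with $x(0+)=0$. Every integrable law on $\mathbb R$ is the law of a claim $\Psi$ with $\Sigma(\Psi,x)<\infty$.
\end{proposition}

\begin{proof}
Let $\xi$ have the given law and put $\nu=\lceil\xi^+\rceil$. For $j\ge1$ let $p_j=P(\nu=j)/P(\nu\le j)$, with $0/0=0$. Then $\sum_jjp_j<\infty$. Choose $1>t_1>t_2>\cdots\downarrow0$ with $x(t_j)\le1/j$. Let $B_j$ be an event of probability $p_j$ determined by the increment of $\omega$ over $(t_{j+1},t_j]$.

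Let $\nu'$ be the largest $j$ for which $B_j$ occurs, or $0$ if there is none. Then $P(\nu'\le j)=\prod_{i>j}(1-p_i)=P(\nu\le j)$. On $\{\nu'=j\}$, use the increment over $(t_1,1]$ to sample $\Psi$ from the law of $\xi$ given $\nu=j$. Then $\Psi$ has the law of $\xi$, and $\Psi\le\bar\Psi:=\sum_jj\one_{B_j}$.

Any $y\in\chi^\circ$ with $y\le x$ vanishes on $(0,t_{l+1}]$ for some $l$. Let $\bar y$ equal $0$ there, $1/j$ on $(t_{j+1},t_j]$ for $j\le l$, and $1$ on $(t_1,1]$. Then $y\le\bar y$, and by independence
\[
\Sigma^\circ(\Psi,y)\le\Sigma^\circ(\bar\Psi,\bar y)=\sum_{j\le l}j\log(1+(e-1)p_j)+\sum_{j>l}jp_j\le(e-1)\sum_jjp_j .
\]
Now apply \eqref{crit}.
\end{proof}

Neither bound on the POP can simply be dropped. In the two examples below, $t_j=1-2^{-j}$.

\emph{If $x$ is merely positive, uniqueness can fail.} Let the filtration reveal a fair coin at each $t_j$, $j\ge1$. Put $\kappa=\log(2e-1)>1$ and $x=\kappa^{1-j}$ on $(t_{j-1},t_j]$. On $[t_j,t_{j+1})$, let $\phi=\kappa^j$ if the first $j$ coins are heads, and $\phi=0$ otherwise. Then $\phi_0=1$, and $\phi$ vanishes after finitely many jumps. Until then, each coin multiplies $D=e^{x\bu\phi}$ by $2-1/e$ or by $1/e$, and these factors have mean $1$. Moreover
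\[
\E D_1=\sum_{j\ge1}2^{-j}(2-1/e)^{j-1}e^{-1}=1 .
\]
So $\phi$ and $0$ are distinct regular solutions for $\Psi=0$.

\emph{If $x$ is unbounded, existence can fail for a bounded claim.} The mechanism is similar to the one for superquadratic equations \cite{DHB}. On Wiener space let $x=j^2$ on $(t_{j-1},t_j]$. Let $B_j$ be an event of probability $4^{-j}$ determined by the increment over that interval, and let $\Psi=\one_{\cup_jB_j}$. If $\phi$ solved \eqref{bsde}, then $\exp(j^2(\phi-\phi_{t_{j-1}}))$ would be a supermartingale on $[t_{j-1},1]$. This gives $\phi_{t_{j-1}}\ge1-(\log4)/j$. By continuity $\Psi\ge1$ almost surely, whereas $P(\Psi=1)\le1/3$.

\section{Rate of the discrete-RSB approximation}\label{s6}

We return to Wiener space and to bounded claims. The first derivative of $\Sigma$ in $x$, and a Lipschitz bound, were obtained in \cite{C19,C25}. We need a bound on the remainder that depends on the claim only through its range.

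\begin{proposition}\label{taylor}
Let $\Psi$ take values in an interval of length $c\ge1$. Let $x,y$ be POPs with $|x-y|\le\epsilon$, and let $(\phi,r)$, $(\phi',r')$ be the corresponding regular solutions of \eqref{bsde}. Let $Q^*$ be the tilted measure of $\phi$. Then $|\phi'-\phi|\le c^2\epsilon/2$ and
\begin{equation}\label{second}
\Big|\Sigma(\Psi,y)-\Sigma(\Psi,x)-\frac12\E_{Q^*}\!\int_0^1(y-x)|r|^2dq\Big|\le8c^4\epsilon^2 .
\end{equation}
\end{proposition}

\begin{proof}
After adding a constant, $\Psi$, $\phi$ and $\phi'$ take values in $[0,c]$. For the first bound we may assume $c\epsilon\le1$, by subdividing the segment from $x$ to $y$. Let $F(s)=s+\frac\epsilon2(c^2-s^2)$. On $[0,c]$ we have $F(s)\ge s$ and $0\le F'\le1$. It\^o's formula gives
\[
dF(\phi)=F'(\phi)\,r\cdot d\omega-\tfrac12\big(xF'(\phi)+\epsilon\big)|r|^2dq .
\]
Since $xF'+\epsilon\ge yF'^2$, the process $F(\phi)$ is a supersolution for $(\Psi,y)$. Hence $\phi'\le F(\phi)\le\phi+c^2\epsilon/2$. Exchanging $x$ and $y$ proves the first bound.

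Under $Q^*$, the process $W=\omega-\int xr\,dq$ is a Brownian motion and $d\phi=r\cdot dW+\frac12x|r|^2dq$. Since $\phi\ge0$, It\^o's formula for $\phi^2$ and localization give
\[
\E_{Q^*}\int_0^1|r|^2dq\le c^2 .
\]
Put $\eta=c^2\epsilon$. The left side of \eqref{second} is at most $\eta/2+\eta/2$, so we may assume $\eta\le1$. Let $\delta=\phi'-\phi$ and $\rho=r'-r$. Then $|\delta|\le\eta/2$ and
\[
d\delta=\rho\cdot dW-\tfrac12g\,dq,\qquad g=(y-x)|r|^2+2(y-x)\,r\cdot\rho+y|\rho|^2 .
\]
Let $\tau$ be a stopping time for which $\int_0^\tau|\rho|^2dq$ is bounded, and put $R=\E_{Q^*}\int_0^\tau|\rho|^2dq$. It\^o's formula for $\delta^2$, the Cauchy--Schwarz inequality and $c\epsilon\le\eta$ give
\[
R\le\frac{\eta^2}4+\frac\eta2\,\E_{Q^*}\int_0^\tau|g|\,dq\le\frac{\eta^2}4+\frac\eta2\big(\eta+2\eta\sqrt R+R\big).
\]
As $\eta\le1$, this implies $R\le\frac32\eta^2+2\eta\sqrt R$, so $\sqrt R\le3\eta$. By monotone convergence the same bound holds for $\tau=1$.

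Since $\delta_1=0$, we now have $\Sigma(\Psi,y)-\Sigma(\Psi,x)=\E\delta_0=\frac12\E_{Q^*}\int_0^1g\,dq$. The last two terms of $g$ contribute at most $\eta\sqrt R+R/2\le8\eta^2$ in absolute value.
\end{proof}

Let $\cP_K$ be the infimum of $\cP(m,y)$ over all $m$ and all $y\in\chi^\circ$ with values in $\{0,\frac1K,\dots,1\}$. Each of these trials has at most $K$ steps of replica symmetry breaking.

\begin{theorem}\label{rate}
Every finite-step value $\cP(m,y)$ is at least $\cP_\infty$. For every degree $k$, every $\beta>0$ and every $K\ge1$,
\[
0\le\cP_K-\cP_\infty\le\frac{16\max(1,4k\beta)^4}{K^2}.
\]
More generally, let $\Psi^{(v)}$ and $\Psi^{(e)}$ in \eqref{P} be functions of finitely many $m_i$, the functions and the number of arguments depending on a disorder $J$. Suppose that their supremum norms are integrable in $J$, and that their ranges lie in intervals of lengths $c_v(J),c_e(J)\ge1$. Then $0\le\cP_K-\cP_\infty\le8\,\E_J[c_v^4+c_e^4]/K^2$.
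\end{theorem}

\begin{proof}
Let $y\in\chi^\circ$ and $t\in(0,1)$. Then $y\vee t\in\chi$, and \eqref{rec} gives its regular solution. For bounded $\Psi$, therefore,
\[
\Sigma(\Psi,y\vee t)=\Sigma^\circ(\Psi,y\vee t)\longrightarrow\Sigma^\circ(\Psi,y)\qquad(t\downarrow0).
\]
This proves $\cP(m,y)\ge\cP_\infty$. It also extends \eqref{second} to $y\in\chi^\circ$, with $\Sigma^\circ(\Psi,y)$ in place of $\Sigma(\Psi,y)$.

Fix $m$ and $x\in\chi$. We apply the classical unbiased rounding to $x$. For $u\in(0,1)$ let
\[
y_u(q)=\frac{\lceil Kx(q)-u\rceil}{K}.
\]
The same $u$ is used at all times, so $y_u$ is nondecreasing. It belongs to $\chi^\circ$ and takes values in $\{0,\frac1K,\dots,1\}$. Moreover $|y_u-x|\le1/K$ and $\int_0^1y_u(q)\,du=x(q)$ for every $q$.

In \eqref{second}, neither $r$ nor $Q^*$ depends on $y$. Hence the linear term vanishes on integration over $u$. Applying this to both claims and averaging over $J$, we get
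\[
\int_0^1\cP(m,y_u)\,du\le\cP(m,x)+\frac{8\,\E_J[c_v^4+c_e^4]}{K^2}.
\]
The left side is at least $\cP_K$. Taking the infimum over $m$ and $x$ proves the general bound. For the claims of Section \ref{s2}, the identity $\log\frac{1+\vartheta}{1-\vartheta}=2\beta$ allows $c_v=c_e=\max(1,4k\beta)$.
\end{proof}

Consider also the Viana--Bray model, that is, the same spin glass with $\pm1$ couplings on a Poisson random graph. Its limiting free energy equals the infimum of the M\'ezard--Parisi functional over all finite depths and all trials \cite{OAI,Pan}. That functional has the general form above, with $c_v$ and $c_e$ bounded by affine functions of Poisson variables. By Theorem \ref{rate}, the best $K$-step bound for this model is within $O(K^{-2})$ of the true free energy, at every positive temperature.

\section{Conclusion}

The auxiliary variational problem is well posed exactly when its value is finite. For a nondecreasing deterministic order parameter, this means that the discrete-RSB values below it are bounded. Boundedness or exponential integrability of the claim, the Brownian filtration, and monotonicity of the order parameter are all unnecessary. The solution is the limit of an explicit iteration that converges geometrically at every positive time.

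For the physical variational problem, $K$ equally spaced Parisi parameters reproduce the full-RSB value up to $O(K^{-2})$. We do not claim that the exponent $2$ is optimal for the spin glass, and we have not addressed the identification of $\cP_\infty$ with the free energy on the random regular graph.

\end{document}
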